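\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\newcommand{\WS}{\textnormal{WS}}
\newcommand{\opt}{\textnormal{\textsc{opt}}}
\newcommand{\alg}{\textnormal{\textsc{alg}}}
\newcommand{\Oh}{\mathcal{O}}

\begin{document}
\begin{frontmatter}

\title{An Optimal General Approximation Method\\ for Multicriteria Minimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a minimization problem with a constant number~$p$ of objectives taking values in $[1,R]$, and suppose that its weighted sum problem has an $\alpha$-approximation algorithm. We compute, in polynomial time and with $\Oh(\log^{p-1}R)$ calls of this algorithm, a single set that is an $(a_1,\dots,a_p)$-approximate Pareto curve for \emph{every} vector with $\sum_i 1/a_i\leq 1/\alpha$. The number of calls is optimal, and no other vector of factors is attainable in general unless $\textsf{P}=\textsf{NP}$.

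For two objectives, $\Oh(\log R)$ calls thus give the guarantee $(\alpha(1+\epsilon),\alpha(1+\frac1\epsilon))$ for all $\epsilon>0$ at once. Halffmann, Ruzika, Thielen, and Willems obtained $(\alpha(1+2\epsilon),\alpha(1+\frac2\epsilon))$ for one given~$\epsilon$ with $\Oh(\frac1\epsilon\log R)$ calls. For $p$~objectives, we reach the factor~$p\alpha$ exactly, where the best previous method reaches $p\alpha+\delta$ with $\Oh((\frac\alpha\delta\log R)^{p-1})$ calls. We also determine the number of calls needed for the bicriteria budget-constrained problem when $\alpha>1$.
\end{abstract}

\begin{keyword}
multicriteria optimization \sep approximate Pareto curve \sep weighted sum problem \sep oracle complexity
\end{keyword}
\end{frontmatter}

\section{Introduction}

When several objectives have to be minimized, often the only available tool is an algorithm that approximately minimizes a weighted sum of them. A general approximation method turns such an algorithm into one for the multicriteria problem without using any further structure. Its task is either to approximate the whole Pareto curve or to minimize one objective subject to budgets on the others.

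\medskip

Two quantities measure such a method: the approximation factors it guarantees and the number of weighted sum problems it solves. The known methods for the Pareto curve trade one against the other. They solve weighted sum problems on a grid of weights, and their factors approach a limit only as the size of the grid tends to infinity. In this article, we show that no such trade-off is necessary. The limiting factors can be attained exactly, and the number of calls is of the same order as for any other constant factors.

\subsection{Previous Work}

Throughout, $p$ is the number of objectives, their values lie in $[1,R]$, and $\alpha$ is the approximation factor of the weighted sum algorithm.

\medskip

Papadimitriou and Yannakakis~\cite{PY} prove that $(1+\delta)$-approximate Pareto curves of polynomial size exist and characterize when they can be computed efficiently. Their condition fails for problems without an approximation scheme. Results of Gla\ss er et al.~\cite{Glasser} imply that a weighted sum algorithm always yields the factor $p\alpha(1+\delta)$ in every objective.

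\medskip

Our starting point is the theorem of Halffmann et al.~\cite{HRTW} for $p=2$. For a given $0<\epsilon\leq1$, they obtain the guarantee $(\alpha(1+2\epsilon),\alpha(1+\frac2\epsilon))$ with $\Oh(\frac1\epsilon\log R)$ calls, both for the budget-constrained problem and for the Pareto curve. They reach $(\alpha(1+\epsilon),\alpha(1+\frac1\epsilon))$ under stronger hypotheses: for the budget-constrained problem from an exact algorithm that permits parametric search, and for the Pareto curve from an algorithm that handles all weights simultaneously. Marathe et al.~\cite{Marathe} had stated the latter guarantee for budget-constrained network design. However, it is shown in~\cite[Appendix~2]{HRTW} that the monotonicity used to justify their binary search fails for $\alpha>1$ and that their search interval can be too short.

\medskip

The best general method we know of is due to Bazgan et al.~\cite{BRTV}. It obtains the factor $p\alpha+\delta$ in every objective with $\Oh((\frac\alpha\delta\log R)^{p-1})$ calls. It also has a \emph{multi-factor} guarantee: for each feasible solution, the approximation ratios that exceed one sum to at most $p\alpha+\delta$. A faster variant for $p=2$ and $\alpha=1$ still loses~$\delta$. The set of \emph{all} optimal solutions of weighted sum problems achieves the factor~$p$ and no smaller one~\cite{BRTV,HHRT}, but this set may be exponentially large. Algorithms for convex approximation sets and parametric problems~\cite{DY,HRT,NRTW} compute small substitutes for it, and their polynomial running time again costs a factor of $1+\delta$.

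\subsection{Our Contribution}

Call a vector $a\in[1,\infty)^p$ \emph{admissible} if $\sum_i1/a_i\leq1/\alpha$. Examples are $(p\alpha,\dots,p\alpha)$ and, for $p=2$, all vectors $(\alpha(1+\epsilon),\alpha(1+\frac1\epsilon))$.

\medskip

Our main result, Theorem~\ref{thm:main}, is a deterministic polynomial-time method that makes $\Oh(\log^{p-1}R)$ calls and returns a set that is an $a$-approximate Pareto curve for all admissible~$a$ simultaneously. The hidden constant depends only on~$p$. This improves both the factors and the number of calls in~\cite{HRTW} and in~\cite[Corollary~3.5]{BRTV}. To our knowledge, no polynomial bound was known for the factor~$p\alpha$, even for $p=2$. Neither the factors nor the order of the number of calls can be improved further.

\medskip

The loss of~$\delta$ is not a rounding artifact that disappears for general reasons. For the multi-factor guarantee, we show that it cannot be removed when $\alpha>1$. A variant of our method keeps that guarantee, with the same order of calls as in~\cite{BRTV}, and additionally bounds each single ratio by~$p\alpha$.

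\medskip

For the budget-constrained problem, $\Oh(\log\log R)$ calls suffice to beat the guarantee of~\cite{HRTW}, independently of~$\epsilon$, and $\Oh(\log R)$ calls suffice for any admissible vector. We prove matching lower bounds. The upper bounds here are elementary. They use the test of Marathe et al.~\cite{Marathe} (see also~\cite{Glasser}) in a search that does not need monotonicity.

\medskip

The main result rests on the following observation. The usual analysis bounds each term of a weighted sum by the whole sum, which is nearly tight only if one term carries almost all of the cost. If no term does, the slack absorbs the error of a coarse grid. If one term carries all but a $2^{-d}$ fraction, we need $d$~bits of precision, which cost $\Oh(d)$ calls. In that case, however, the solution is so cheap in the other objectives that it also settles $\Omega(d)$ other cells of the coarse grid. A suitable order of processing makes these savings pay for the searches.

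Within a cell, we query points that split the remaining candidates evenly among certain cones. This search principle is used by Chen et al.~\cite{CLY} for fixed points of $\ell_\infty$-contractions; see~\cite{FH} for computing such points approximately. For our cones, the splitting points are the tropical medians of Com\u{a}neci and Joswig~\cite{CJ}.

\medskip

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:budget} treats the budget-constrained problem, and Section~\ref{sec:pareto} proves the main result. Section~\ref{sec:multi} concerns the multi-factor guarantee, Section~\ref{sec:appl} gives applications, and Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:concl} lists open questions.

\section{Problem Definition}\label{sec:def}

Let $p\geq2$ be a constant. An instance consists of a nonempty set~$S$ of feasible solutions and polynomially computable objective functions $f=(f_1,\dots,f_p)$ with positive rational values, all to be minimized. As in~\cite{HRTW,BRTV}, we are given positive lower and upper bounds of polynomial encoding length for each objective. After dividing each objective by its lower bound, we may assume that
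\[
  1\leq f_i(x)\leq R=2^L\qquad\text{for all $x\in S$ and all $i$,}
\]
where the integer $L\geq2$ is polynomially bounded in the size of the instance. Logarithms are to base two, and $e_k$ is the $k$-th unit vector.

\begin{defn}
For a nonzero vector $w\in\mathbb{R}^p_{\geq0}$, let $\WS(w):=\inf_{x\in S}w\cdot f(x)$. An \emph{$\alpha$-approximation algorithm for the weighted sum problem} returns, for each rational such~$w$, a solution $x=\alg(w)$ with $w\cdot f(x)\leq\alpha\,\WS(w)$.
\end{defn}

We fix such an algorithm~$\alg$ with $\alpha\geq1$ and polynomial running time. Its answers for different weights need not be related in any way. Allowing zero weights is a convenience, and Appendix~1 shows how to do without them.

\begin{defn}
A set $P\subseteq S$ is an \emph{$a$-approximate Pareto curve} if, for each $y\in S$, some $x\in P$ satisfies $f_i(x)\leq a_if_i(y)$ for all~$i$.
\end{defn}

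\begin{defn}
In the \emph{budget-constrained problem}, we are also given budgets $B_1,\dots,B_{p-1}$ that some feasible solution meets. Let
\[
 \opt:=\inf\{f_p(x):x\in S,\ f_i(x)\leq B_i\text{ for all }i<p\}.
\]
An \emph{$a$-approximation} is a solution~$x$ with $f_i(x)\leq a_iB_i$ for $i<p$ and $f_p(x)\leq a_p\opt$.
\end{defn}

For lower bounds, we call a method \emph{black-box} if it learns about~$S$ only through the solutions returned by~$\alg$ and their objective values, and outputs only such solutions. All methods in this article are black-box.

\section{The Budget-Constrained Problem}\label{sec:budget}

Let $a$ be a rational admissible vector and $\mu:=\sum_{i<p}1/a_i$. We may assume $B_i\leq R$ for all~$i$. For a guess $\tau>0$ of~$\opt$, let
\[
 w^\tau:=\Bigl(\frac1{a_1B_1},\dots,\frac1{a_{p-1}B_{p-1}},\frac1{a_p\tau}\Bigr),\qquad x^\tau:=\alg(w^\tau).
\]
Comparing $x^\tau$ with the solutions that meet the budgets gives
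\begin{equation}\label{eq:guess}
 w^\tau\cdot f(x^\tau)\leq\alpha\Bigl(\mu+\frac{\opt}{a_p\tau}\Bigr).
\end{equation}
We say that $\tau$ is \emph{accepted} if $w^\tau\cdot f(x^\tau)\leq1$.

\begin{prop}\label{prop:accept}
Every $\tau\geq\opt$ is accepted. If $\tau$ is accepted, then $f_i(x^\tau)\leq a_iB_i$ for $i<p$ and $f_p(x^\tau)\leq a_p\tau$. If, in addition, $\tau\leq(1+R^{-2})\opt$, then $f_p(x^\tau)\leq a_p\opt$.
\end{prop}

\begin{proof}
The first claim follows from~\eqref{eq:guess} and admissibility. The second holds because each term of $w^\tau\cdot f(x^\tau)$ is at most one.

The third claim is clear if $\alpha\geq R$, since then $f_p(x^\tau)\leq R\leq a_p\leq a_p\opt$. So let $\alpha<R$. The first $p-1$ terms on the left of~\eqref{eq:guess} sum to at least $\mu/R$. Hence,
\[
 f_p(x^\tau)\leq a_p\mu\tau\Bigl(\alpha-\frac1R\Bigr)+\alpha\,\opt .
\]
As $\tau(\alpha-\frac1R)\leq\alpha\tau(1-R^{-2})\leq\alpha\,\opt$, the right-hand side is at most $a_p\alpha(\mu+1/a_p)\opt\leq a_p\opt$.
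\end{proof}

We maintain two numbers $\tau^-<\tau^+$ such that $\tau^-\leq\opt$ and $\tau^+$ is accepted, starting with $\tau^-=1$ and $\tau^+=R$. A tested value between them replaces~$\tau^+$ if it is accepted and replaces~$\tau^-$ otherwise. By Proposition~\ref{prop:accept}, this preserves both properties, even though the accepted values need not form an interval.

We first test powers of two, bisecting the range of exponents. After at most $\lceil\log L\rceil$ tests, we have $\tau^+=2\tau^-$. We then test the midpoint $j$~times, after which $\tau^+\leq(1+2^{-j})\tau^-\leq(1+2^{-j})\opt$. Returning $x^{\tau^+}$ and applying Proposition~\ref{prop:accept}, we arrive at the following result, in which $\log\frac10=\infty$.

\begin{thm}\label{thm:budget}
Let $a$ be rational and admissible, and let $0\leq\delta\leq1$. An $(a_1,\dots,a_{p-1},(1+\delta)a_p)$-approximation for the budget-constrained problem can be computed in polynomial time with at most
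\[
 1+\lceil\log L\rceil+\min\bigl\{\lceil\log\tfrac1\delta\rceil,\,2L\bigr\}
\]
calls of~$\alg$.
\end{thm}

Since $\frac32(1+\frac1\epsilon)\leq1+\frac2\epsilon$ for $\epsilon\leq1$, the choices $\delta=\frac12$ and $\delta=0$ give:

\begin{cor}\label{cor:budget}
Let $p=2$, and let $\alpha$ and $0<\epsilon\leq1$ be rational. The guarantee $(\alpha(1+\epsilon),\alpha(1+\frac2\epsilon))$ is attainable with $\lceil\log L\rceil+2$ calls, and $(\alpha(1+\epsilon),\alpha(1+\frac1\epsilon))$ is attainable with $\Oh(L)$ calls.
\end{cor}

\section{Obtaining an Approximate Pareto Curve without Loss}\label{sec:pareto}

We cannot afford to apply Theorem~\ref{thm:budget} to every vector of budgets, and rounding the budgets would lose a factor. We therefore work in the space of weights.

\begin{defn}
A solution~$x$ \emph{covers} a weight vector~$w$ if $w_if_i(x)\leq\alpha\,\WS(w)$ for all~$i$. A set of solutions covers~$w$ if one of its elements does.
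\end{defn}

This property is invariant under scaling~$w$.

\begin{prop}\label{prop:cover}
A set that covers all positive weight vectors is an $a$-approximate Pareto curve for every admissible~$a$.
\end{prop}

\begin{proof}
For $y\in S$, put $w_i:=1/(a_if_i(y))$. Then $\alpha\,\WS(w)\leq\alpha\sum_i1/a_i\leq1$, so a solution~$x$ that covers~$w$ satisfies $f_i(x)\leq a_if_i(y)$ for all~$i$.
\end{proof}

The next lemma tells us which weights a single call covers.

\begin{lem}\label{lem:shares}
Let $q,w$ be positive vectors with $q$ rational, let $x=\alg(q)$, and put
\[
 \theta_i:=\frac{q_if_i(x)}{q\cdot f(x)},\qquad \rho_i:=\frac{w_i/q_i}{\min_jw_j/q_j}.
\]
Then $w_if_i(x)\leq\theta_i\rho_i\,\alpha\,\WS(w)$ for all~$i$. In particular, $x$ covers~$w$ if $\theta_i\rho_i\leq1$ for all~$i$.
\end{lem}

\begin{proof}
Let $r:=\min_jw_j/q_j$. Since $w\geq rq$, we have $\WS(w)\geq r\,\WS(q)$. Therefore,
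$w_if_i(x)=\theta_i\rho_i\,r\,(q\cdot f(x))\leq\theta_i\rho_i\,r\,\alpha\,\WS(q)\leq\theta_i\rho_i\,\alpha\,\WS(w)$.
\end{proof}

We call $\theta_1,\dots,\theta_p$ the \emph{shares} of the call. They are positive and sum to one.

\subsection{Cells and Probes}

We first cover the weights
\[
 w(z):=(2^{z_1/4},\dots,2^{z_p/4}),\qquad z\in Z:=[-4L,4L]^{p-1}\times\{0\}.
\]
The set~$Z$ is the union of the $(8L)^{p-1}$ \emph{cells}
\[
 Q_c:=c+\bigl([0,1]^{p-1}\times\{0\}\bigr),\qquad c\in\{-4L,\dots,4L-1\}^{p-1}\times\{0\}.
\]
For an integer $d\geq2$, we write $h:=2^{-d}$ and $G(c,d):=Q_c\cap h\mathbb{Z}^p$. A \emph{probe of depth~$d$} at $g\in G(c,d)$ is a call $x=\alg(q)$ with a rational vector~$q$ such that
\begin{equation}\label{eq:round}
 q_p=1,\qquad 2^{(g_i-h)/4}\leq q_i\leq2^{g_i/4}\quad\text{for }i<p.
\end{equation}
Such a vector can be computed in time polynomial in $L+d$. For $z\in Z$, let $s_i:=4\log(w_i(z)/q_i)$. Then
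\begin{equation}\label{eq:s}
 z_i-g_i\leq s_i\leq z_i-g_i+h,\qquad s_p=0,\qquad \rho_i=2^{(s_i-\min_js_j)/4},
\end{equation}
where $\rho_i$ refers to $w=w(z)$.

The \emph{type} of the probe is an index~$k$ with the largest share, ties being broken arbitrarily. The probe is \emph{lopsided} if $k<p$ and $\theta_k>1-h$, and \emph{regular} otherwise. Probes of type~$p$ are thus always regular. This is possible because we round in one direction only, and it matters for the running time. Finally, the $k$-th \emph{sector} with apex~$g$ is
\[
 C_k(g):=\{u\in\mathbb{R}^p: u_k-g_k\leq u_j-g_j\text{ for all }j\}.
\]
A regular probe settles one sector of its own cell:

\begin{lem}\label{lem:regular}
Let $x$ be returned by a regular probe of type~$k$ at $g\in G(c,d)$. Let $z\in Q_c$, and let $u\in G(c,d)$ arise from~$z$ by rounding each coordinate down to a multiple of~$h$. If $u\in C_k(g)$, then $x$ covers~$w(z)$.
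\end{lem}

\begin{proof}
As $z$ and $g$ lie in the same cell, \eqref{eq:s} gives $s_i\in[-1,2]$, and so $\rho_i\leq2^{3/4}$ for all~$i$. For $i\neq k$, we have $\theta_i\leq\frac12$ and hence $\theta_i\rho_i\leq1$.

It remains to consider $i=k$. For every~$j$, we have $s_j\geq u_j-g_j\geq u_k-g_k$. If $k=p$, this says $s_j\geq0=s_k$, so $\rho_k=1$. If $k<p$, then $s_k\leq u_k-g_k+2h$, so $\rho_k\leq2^{h/2}$, and regularity gives $\theta_k\rho_k\leq(1-h)2^{h/2}\leq e^{-h}e^{h/2}\leq1$. In both cases, Lemma~\ref{lem:shares} applies.
\end{proof}

A lopsided probe settles many other cells completely:

\begin{lem}\label{lem:lopsided}
Let $x$ be returned by a lopsided probe of type~$k$ at $g\in G(c,d)$. Then $x$ covers~$w(z)$ for every~$z$ in every cell $Q_{c-te_k}$ with $3\leq t\leq4d-3$. Moreover, $d<D:=2L+\log p$.
\end{lem}

\begin{proof}
For $z\in Q_{c-te_k}$, \eqref{eq:s} gives $s_k\in[-t-1,-t+2]$ and $s_i\in[-1,2]$ for $i\neq k$. Since $t\geq3$, the minimum is attained by~$s_k$, so $\rho_k=1$. For $i\neq k$, we have $\rho_i\leq2^{(t+3)/4}\leq2^d$ and $\theta_i\leq1-\theta_k<2^{-d}$. Hence, Lemma~\ref{lem:shares} applies.

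Since $q_p=1$ and $q_i\leq R$ for all~$i$, we have $\theta_p\geq1/(pR^2)$. On the other hand, $k\neq p$ implies $\theta_p<2^{-d}$. This gives $d<D$.
\end{proof}

The type of a probe is not known in advance, so we probe at a point all of whose sectors are large. Call $g\in G(c,d)$ \emph{balanced} for $U\subseteq G(c,d)$ if $|U\cap C_k(g)|\geq|U|/(2p)$ for all~$k$. The existence argument below is a lattice version of the even splitting property of tropical medians~\cite{CJ}.

\begin{lem}\label{lem:balanced}
For every nonempty $U\subseteq G(c,d)$, some $g^*\in G(c,d)$ satisfies $|U\cap C_k(g^*)|\geq|U|/p$ for all~$k$. If $U$ arises from $G(c,d)$ by deleting $\Oh(d)$ given sectors with apexes in $G(c,d)$, then we can test whether $U$ is empty, and find a balanced point if it is not, in time polynomial in $L+d$.
\end{lem}

\begin{proof}
After translating and scaling, the grid is $\{0,\dots,N\}^{p-1}\times\{0\}$ with $N=2^d$. For $g\in\mathbb{Z}^p$, let
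\[
 \Phi(g):=\sum_{u\in U}\Bigl(p\max_i(g_i-u_i)-\sum_i(g_i-u_i)\Bigr).
\]
The values of~$\Phi$ are nonnegative integers, so $\Phi$ has a minimizer~$g^*$. Adding the same integer to all coordinates does not change~$\Phi$, so we may take $g^*_p=0$. Raising $g^*_k$ by one raises $\max_i(g^*_i-u_i)$ by one if $u\in C_k(g^*)$ and leaves it unchanged otherwise. Thus,
\[
 0\leq\Phi(g^*+e_k)-\Phi(g^*)=p\,|U\cap C_k(g^*)|-|U|.
\]
In particular, every sector meets~$U$. A point $u\in U\cap C_k(g^*)$ shows that $g^*_k\geq u_k\geq0$, and a point $u'\in U\cap C_p(g^*)$ shows that $g^*_k\leq u'_k\leq N$. Hence, $g^*$ lies in the grid.

For $p=2$, the set~$U$ in the second claim is an interval of grid points, and we take a median. The computation for general~$p$ is given in Appendix~2.
\end{proof}

\subsection{The Sweep}

The following procedure returns the set of all solutions found by its probes. Initially, no cell is marked.

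\medskip

\noindent\textbf{Sweep.} Go through the cells~$Q_c$ in lexicographically decreasing order of~$c$. Skip a cell if it is marked. Otherwise, \emph{process} it as follows, starting with $d=2$.
\begin{enumerate}
 \item Begin a phase of depth~$d$ by setting $U:=G(c,d)$.
 \item If $U=\emptyset$, the cell is finished. Otherwise, make a probe of depth~$d$ at a point~$g$ that is balanced for~$U$, and let $k$ be its type.
 \item If the probe is regular, set $U:=U\setminus C_k(g)$ and go to step~2.
 \item If the probe is lopsided, mark all existing cells $Q_{c-te_k}$ with $3\leq t\leq4d-3$, double~$d$, and go to step~1.
\end{enumerate}

\begin{prop}\label{prop:sweep}
The sweep runs in polynomial time, makes $\Oh(L^{p-1})$ calls of~$\alg$, and returns a set that covers $w(z)$ for all $z\in Z$.
\end{prop}

\begin{proof}
\emph{Correctness.} A phase of depth~$d$ starts with $|U|\leq2^{(d+1)(p-1)}$, and each regular probe multiplies~$|U|$ by at most $1-\frac1{2p}$. Hence, the phase makes at most $2p(p-1)(d+1)\leq3p^2d$ probes. By Lemma~\ref{lem:lopsided}, no probe of depth $d\geq D$ is lopsided. So each processed cell is finished in a phase of depth less than~$2D$. In this last phase, every grid point is deleted by a regular probe, and Lemma~\ref{lem:regular} shows that $w(z)$ is covered for all~$z$ in the cell. Marked cells are covered by Lemma~\ref{lem:lopsided}. Since the number of cells and all depths are polynomially bounded, Lemma~\ref{lem:balanced} gives a polynomial running time.

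\medskip

\emph{Number of calls.} A processed cell without a lopsided probe uses at most $6p^2$ probes. For any other processed cell~$Q_c$, let $d(c)$ and $k(c)<p$ be the depth and the type of its last lopsided probe. Its phases have depths $2,4,\dots,2d(c)$, so it uses at most $12p^2d(c)$ probes. It remains to bound the sum of the numbers~$d(c)$.

Fix $k<p$ and a \emph{row in direction~$k$}, that is, a set of $8L$ cells whose indices differ only in coordinate~$k$. Let $c^1,\dots,c^n$ be the indices of the processed cells in this row with $k(c)=k$, in the order of processing. Then $c^1_k>\dots>c^n_k$. For $j\leq n-3$, the difference $t:=c^j_k-c^{j+3}_k$ is at least three. The last lopsided probe in $Q_{c^j}$ did not mark $Q_{c^{j+3}}$, since that cell was processed later. Therefore,
\[
 c^j_k-c^{j+3}_k>4d(c^j)-3\geq d(c^j).
\]
Summing over $j\leq n-3$ gives three telescoping sums, each at most~$8L$. Each of the at most three remaining depths is less than~$D$. Thus,
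\[
 \sum_{j=1}^nd(c^j)\leq24L+3D.
\]
There are $(p-1)(8L)^{p-2}$ choices of a direction and a row, and each cell with a lopsided probe is counted for exactly one of them. The total number of probes is therefore at most
\[
 6p^2(8L)^{p-1}+12p^2(p-1)(8L)^{p-2}(24L+3D)=\Oh(L^{p-1}).\qedhere
\]
\end{proof}

\subsection{Covering All Weights}

By scaling, the sweep covers every positive vector whose entries differ by a factor of at most~$R$. To cover the remaining vectors, we run it once for each subset~$J$ of at least two objectives, giving weight zero to the objectives outside~$J$. For $J=\{j\}$, we make the single call $\alg(e_j)$, whose result covers~$e_j$. Let $P$ be the set of all solutions obtained.

Consider any nonzero $w\geq0$, scaled so that $\max_iw_i=1$. Then $\WS(w)\geq1$. Let $J:=\{i:w_i\geq1/R\}$, and let $w^J$ arise from~$w$ by setting the entries outside~$J$ to zero. The run for~$J$ provides a solution $x\in P$ with
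\[
 w_if_i(x)\leq\alpha\,\WS(w^J)\leq\alpha\,\WS(w)\qquad\text{for }i\in J.
\]
For $i\notin J$, we have $w_if_i(x)\leq1\leq\alpha\,\WS(w)$. So $x$ covers~$w$. There are fewer than $2^p$ runs, and Propositions~\ref{prop:cover} and~\ref{prop:sweep} now yield our main result.

\begin{thm}\label{thm:main}
Let $p\geq2$ be constant, and let $\alg$ be a polynomial-time $\alpha$-approximation algorithm for the weighted sum problem. In polynomial time and with $\Oh(\log^{p-1}R)$ calls of~$\alg$, one can compute a set $P\subseteq S$ such that
\[
 \min_{x\in P}\ \max_i\ w_if_i(x)\ \leq\ \alpha\cdot\inf_{y\in S}\ \sum_iw_if_i(y)\qquad\text{for all }w\in\mathbb{R}^p_{\geq0}.
\]
In particular, $P$ is an $a$-approximate Pareto curve for every~$a$ with $\sum_i1/a_i\leq1/\alpha$.
\end{thm}

\begin{cor}\label{cor:main}
The set~$P$ is a $(p\alpha,\dots,p\alpha)$-approximate Pareto curve. For $p=2$, it is computed with $\Oh(\log R)$ calls and is an $(\alpha(1+\epsilon),\alpha(1+\frac1\epsilon))$-approximate Pareto curve for all $\epsilon>0$.
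\end{cor}

\section{The Multi-Factor Guarantee}\label{sec:multi}

Theorem~\ref{thm:main} bounds each approximation ratio, whereas Bazgan et al.~\cite{BRTV} also bound their sum. Smaller cells give both bounds for the same solution.

\begin{thm}\label{thm:multi}
For every integer $m\geq1$, one can compute, with $\Oh((mL)^{p-1})$ calls and in time polynomial in~$m$ and the input size, a set~$P$ such that for each $y\in S$ some $x\in P$ satisfies
\[
 \max_i\frac{f_i(x)}{f_i(y)}\leq p\alpha\qquad\text{and}\qquad\sum_i\frac{f_i(x)}{f_i(y)}\leq\Bigl(1+\frac1m\Bigr)p\alpha.
\]
\end{thm}

\begin{proof}
Replace the number~$4$ by~$4m$ in the definitions of $w(z)$, $Z$, the cell indices, and~$s_i$, as well as in \eqref{eq:round} and~\eqref{eq:s}. Call a probe lopsided if $k<p$ and $\theta_k>1-h/m$. The sweep is otherwise unchanged.

In the situation of Lemma~\ref{lem:regular}, we now have $\rho_i\leq2^{3/(4m)}\leq1+\frac1m\leq2$ for all~$i$. Also, $\rho_k=1$ if $k=p$, and $\theta_k\rho_k\leq(1-h/m)2^{h/(2m)}\leq1$ if $k<p$. In the situation of Lemma~\ref{lem:lopsided}, we still have $\rho_k=1$, $\rho_i\leq2^d$, and $d<D$, and now $\sum_{i\neq k}\theta_i\rho_i\leq\frac1m$. In both situations, $\max_i\theta_i\rho_i\leq1$ and $\sum_i\theta_i\rho_i\leq1+\frac1m$.

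The proof of Proposition~\ref{prop:sweep} applies with rows of length~$8mL$. It remains to use Lemma~\ref{lem:shares} for $w_i:=1/f_i(y)$. This vector is a multiple of some~$w(z)$ with $z\in Z$ and satisfies $\WS(w)\leq p$.
\end{proof}

With $m=\lceil p\alpha/\delta\rceil$, the sum is at most $p\alpha+\delta$, and the number of calls has the same order as in~\cite{BRTV}. For the sum, some loss is unavoidable.

\begin{example}
Let $p=2$, let $\alpha>1$ be rational, and let $T\subseteq[1,\alpha)$ be a finite set of rationals. Before scaling, the feasible objective vectors are $(t,1/t)$ and $(\alpha t,\alpha/t)$ for $t\in T$. The algorithm~$\alg$ may always return a best vector of the second kind. The ratios of $(\alpha t',\alpha/t')$ to $(t,1/t)$ both exceed one, and their sum exceeds~$2\alpha$ unless $t'=t$. So a black-box method needs $|T|$ calls to bound the sum by~$2\alpha$. Here, $R$ is constant, while $|T|$ can be exponential in the encoding length of the values.
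\end{example}

\section{Applications}\label{sec:appl}

Table~\ref{tab:compare} compares the general methods. Our results apply whenever a weighted sum of the objectives is again an objective of the underlying single-criterion problem. For instance, Garg's $2$-approximation~\cite{Garg} for the $k$-minimum spanning tree problem gives the factor~$2p$ in each of $p$~objectives. For particular problems, specialized algorithms may of course do better.

\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Task} & \textbf{Source} & \textbf{Guarantee} & \textbf{Calls}\\
\hline
Budget, $p=2$ & \cite{HRTW} & $(\alpha(1+2\epsilon),\alpha(1+\frac2\epsilon))$ & $\Oh(L/\epsilon)$\\
 & Cor.~\ref{cor:budget} & $(\alpha(1+\epsilon),\alpha(1+\frac2\epsilon))$ & $\lceil\log L\rceil+2$\\
 & Cor.~\ref{cor:budget} & $(\alpha(1+\epsilon),\alpha(1+\frac1\epsilon))$ & $\Oh(L)$\\
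\hline
Curve, $p=2$ & \cite{HRTW} & $(\alpha(1+2\epsilon),\alpha(1+\frac2\epsilon))$, one $\epsilon$ & $\Oh(L/\epsilon)$\\
 & Cor.~\ref{cor:main} & $(\alpha(1+\epsilon),\alpha(1+\frac1\epsilon))$, all $\epsilon$ & $\Oh(L)$\\
\hline
Curve, any $p$ & \cite{BRTV} & $p\alpha+\delta$ in each objective & $\Oh((\alpha L/\delta)^{p-1})$\\
 & Cor.~\ref{cor:main} & $p\alpha$ in each objective & $\Oh(L^{p-1})$\\
\hline
\end{tabular}
\caption{General methods based on an $\alpha$-approximation for the weighted sum problem, where $L=\log R$.}\label{tab:compare}
\end{table}

For the bicriteria minimum $s$-$t$-cut problem, we have $\alpha=1$. Thus, $\Oh(\log R)$ maximum flow computations yield a $(2,2)$-approximate Pareto curve. In directed graphs, a result of Manurangsi implies that this is the exact threshold under the Small Set Expansion Hypothesis.

\begin{prop}
Under the Small Set Expansion Hypothesis, it is $\textsf{NP}$-hard for every constant $\beta<2$ to compute a $(\beta,\beta)$-approximate Pareto curve for the bicriteria directed minimum $s$-$t$-cut problem.
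\end{prop}

\begin{proof}
By~\cite[Lemma~9]{Manurangsi}, the hypothesis implies the following for every $\kappa>0$. Given a bipartite graph with sides $V_1,V_2$ of size~$n$, it is $\textsf{NP}$-hard to distinguish the case that it contains a biclique with $(\frac12-\kappa)n$ vertices on each side from the case that it contains none with $\kappa n$ vertices on each side.

Create arcs $(s,u)$ of cost $(1,\kappa)$ for $u\in V_1$, arcs $(v,t)$ of cost $(\kappa,1)$ for $v\in V_2$, and arcs $(u,v)$ of cost $(n,n)$ for nonadjacent $u\in V_1$, $v\in V_2$. We may assume that the bipartite graph is not complete, so all cuts have positive costs. A cut avoids the arcs of the third kind exactly if the vertices of~$V_1$ on its source side and those of~$V_2$ on its sink side form a biclique. In the first case, some cut therefore has both costs at most $(\frac12+2\kappa)n$. In the second, every cut has a cost of at least $(1-\kappa)n$. For small rational~$\kappa$, we have $\beta(\frac12+2\kappa)<1-\kappa$, so the curve distinguishes the cases.
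\end{proof}

\section{Lower Bounds}\label{sec:lower}

We first show that only admissible vectors are attainable in general. The construction extends the tightness example for supported solutions in~\cite{BRTV}.

\begin{thm}\label{thm:hard}
Let $\alpha\geq1$ and $a\in[1,\infty)^p$ be constants with $\sum_i1/a_i>1/\alpha$. There is a problem whose weighted sum problem has a polynomial-time $\alpha$-approximation algorithm, but for which it is $\textsf{NP}$-hard to compute an $a$-approximate Pareto curve or an $a$-approximation for the budget-constrained problem.
\end{thm}

\begin{proof}
Let $A:=\sum_i1/a_i$, and fix a positive integer~$M$ with $M/A+1\leq\alpha M$. An instance is a Boolean formula. Its feasible solutions are its satisfying assignments, each with objective vector $(M,\dots,M)$, and $p$~further solutions $x^1,\dots,x^p$ with $f_k(x^k)=\lfloor a_kM\rfloor+1$ and $f_i(x^k)=1$ for $i\neq k$.

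Every coordinate of the convex combination $\sum_kf(x^k)/(a_kA)$ is at most $M/A+1\leq\alpha M$. Hence, for any weights, the best of $x^1,\dots,x^p$ is an $\alpha$-approximation. On the other hand, $f_k(x^k)>a_kM$. If the formula is satisfiable, every $a$-approximate Pareto curve therefore contains a satisfying assignment, and every $a$-approximation for the budgets $B_i=M$ is one.
\end{proof}

A standard packing argument shows that the number of calls in Theorem~\ref{thm:main} is optimal, even for $\alpha=1$ and much weaker guarantees.

\begin{prop}
For every constant $K\geq1$, a black-box method needs $\Omega(L^{p-1})$ calls to compute a $(K,\dots,K)$-approximate Pareto curve.
\end{prop}

\begin{proof}
Fix an integer~$b$ with $2^b>K$. Take the objective vectors $(2^{bj_1},\dots,2^{bj_p})$ for all nonnegative integers $j_1,\dots,j_p$ with sum $\lfloor L/b\rfloor$. There are $\Omega(L^{p-1})$ of them, and none approximates another within the factor~$K$. So all must be output, while each call reveals only one.
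\end{proof}

Finally, both terms in the bound of Theorem~\ref{thm:budget} are necessary.

\begin{thm}\label{thm:budgetlower}
Consider deterministic black-box methods for the budget-constrained problem with $p=2$.
\begin{enumerate}
 \item[(a)] For every constant~$K$, a $(K,K)$-approximation requires $\Omega(\log L)$ calls, even if $\alpha=1$.
 \item[(b)] Let $\alpha>1$ and $a_1,a_2\geq1$ be rational constants with $\frac1{a_1}+\frac1{a_2}=\frac1\alpha$. For $0\leq\delta\leq1$, a $((1+\delta)a_1,(1+\delta)a_2)$-approximation requires $\Omega(\min\{\log\frac1\delta,L\})$ calls.
\end{enumerate}
\end{thm}

\begin{proof}
(a) We may assume that $K$ is a positive integer and $L$ is large. Let $n:=\lfloor\sqrt L\rfloor$ and $M:=Kn+2$, so that $M^n\leq R$. For $1\leq\ell\leq n$, instance~$I_\ell$ has the budget~$n$ and solutions $x^1,\dots,x^n$ with
\[
 f_1(x^j)=\begin{cases}j&\text{if }j\leq\ell,\\ j+Kn&\text{if }j>\ell,\end{cases}\qquad f_2(x^j)=M^{n-j}.
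\]
Its only $(K,K)$-approximation is~$x^\ell$.

Fix a weight vector~$w$. Passing from $x^j$ to $x^{j+1}$ raises the first term of the weighted sum by $w_1$ or $(Kn+1)w_1$ and lowers the second by $w_2(M-1)M^{n-j-1}$. These decreases fall by the factor $M>Kn+1$ from one index to the next. Hence, the weighted sum strictly decreases on an initial range of steps and strictly increases on a final range, where the ranges do not depend on~$\ell$ and omit at most one step. This leaves at most two candidates for the optimum, each with two possible objective vectors. So each call has at most four possible answers, and at least $\log_4n$ calls are needed to produce $n$ different outputs.

\medskip

(b) Put $\lambda_i:=\alpha/a_i$, so that $\lambda_1+\lambda_2=1$. Let $\eta>\delta$ be a small rational number, to be fixed at the end. The budget is one, and we use the objective vectors
\[
 y_t=(1,t),\qquad y'=((1+\eta)a_1,\eta),\qquad y''_v=(\eta,a_2v)\qquad(t,v\in[1,\alpha]).
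\]
Up to scaling, a weight vector with $w_2>0$ is $w=(\lambda_1\tau,\lambda_2)$ for some $\tau\geq0$. Then
\[
 w\cdot y_t=\lambda_1\tau+\lambda_2t,\quad w\cdot y'=\alpha(1+\eta)\tau+\lambda_2\eta,\quad w\cdot y''_v=\lambda_1\eta\tau+\alpha v.
\]
We treat $w_2=0$ as $\tau=\infty$.

An adversary maintains an interval $[\ell,\ell+\Delta]$, initially $[1,\alpha]$. Let $\kappa:=\lambda_1/8$. As long as $\eta\leq\lambda_1\lambda_2\Delta/(8\alpha)$, it answers as follows.
\begin{itemize}
 \item If $\tau\leq\ell+\Delta/2$, it returns~$y'$ and keeps the top part of the interval of length~$\kappa\Delta$.
 \item Otherwise, it returns $y''_v$ with $v=\ell+2\kappa\Delta$ and keeps $[\ell,\ell+\kappa\Delta]$.
\end{itemize}
The final instance consists of the returned vectors and of~$y_t$ for a rational~$t$ in the final interval. We check that each answer is an $\alpha$-approximation in this instance. Below, $\ell$ and $\Delta$ refer to the time of the call.

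In the first case, $\tau\leq\alpha$ and $t\geq\tau+\Delta/4$. Hence,
\[
 w\cdot y'\leq\alpha\tau+2\alpha^2\eta\leq\alpha\tau+\alpha\lambda_2\Delta/4\leq\alpha\,w\cdot y_t.
\]
This suffices because $w\cdot y_t\leq\alpha\leq w\cdot y''_{v'}$ for all $v'\geq1$.

In the second case, $y''_v$ is optimal if $\tau=\infty$. Otherwise, using $t\geq\ell$, $\tau>\ell+\Delta/2$, and $\ell+\Delta/2\leq\alpha$, we obtain
\[
 \alpha\,w\cdot y_t-w\cdot y''_v\geq\lambda_1(\alpha-\eta)\Bigl(\ell+\frac\Delta2\Bigr)+\alpha\lambda_2\ell-\alpha v\geq\alpha\lambda_1\Bigl(\frac\Delta4-\eta\Bigr)\geq0.
\]
This suffices because $w\cdot y_t\leq\alpha\tau\leq w\cdot y'$ and $y''_v\leq\alpha y''_{v'}$ for all $v'\geq1$.

No answer has the required guarantee. The vector~$y'$ exceeds the budget by a factor larger than $(1+\delta)a_1$. For a returned~$y''_v$, we have $v\geq t+\kappa\Delta\geq t+\alpha\eta>(1+\delta)t$, while $\opt\leq t$.

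Each call multiplies~$\Delta$ by the constant~$\kappa$, so the adversary survives $\Omega(\log\frac1\eta)$ calls. All objective values lie in $[\eta,\Gamma]$ for the constant $\Gamma:=\max\{2a_1,\alpha a_2\}$. Choose~$\eta$ larger than $\max\{\delta,\Gamma/R\}$ by a factor of at most two, and divide all values and the budget by~$\eta$. The values then lie in $[1,R]$, and the claim follows.
\end{proof}

\section{Conclusion}\label{sec:concl}

For a constant number of objectives, we have determined which approximate Pareto curves a weighted sum algorithm provides and at what cost. Unless $\textsf{P}=\textsf{NP}$, the attainable vectors of factors are exactly those with $\sum_i1/a_i\leq1/\alpha$. One set attains all of them, and $\Theta(\log^{p-1}R)$ calls are necessary and sufficient to find it.

\medskip

Two questions remain. We have not optimized the dependence on~$p$, and for $p\geq3$ our computation of balanced points is polynomial but hardly practical, so a simpler rule would be useful. It would also be interesting to identify general structural assumptions under which inadmissible vectors become attainable.

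\section*{Appendix~1}

Suppose that $\alg$ accepts only positive weights, as in~\cite{HRTW,BRTV}. Sections~\ref{sec:budget} and~\ref{sec:multi} and the sweep over all $p$~objectives use no other weights. Zero weights occur only in the runs for proper subsets~$J$, and there are two ways to avoid them.

\medskip

First, assume that $\alpha$ and all objective values are rationals of polynomially bounded encoding length, as is usual for combinatorial problems. For a rational $w\geq0$, there is then a polynomially bounded integer~$b$ such that every positive number of the form $w\cdot f(x)-\alpha\,w\cdot f(y)$ with $x,y\in S$ is at least~$2^{-b}$. Replace the zero entries of~$w$ by $2^{-b-1}/(\alpha pR)$, and let $x$ be the solution returned for the new weights. Then $w\cdot f(x)-\alpha\,w\cdot f(y)\leq2^{-b-1}$ for all $y\in S$, so this difference is nonpositive. Thus, one call with positive weights simulates the call for~$w$, and Theorem~\ref{thm:main} holds unchanged.

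\medskip

Second, without any such assumption, let $\Gamma\geq1$ be a power of two and run the sweep once with $\Gamma R$ in place of~$R$. This covers the vectors used in the proof of Proposition~\ref{prop:cover} whenever $\max_ia_i\leq\Gamma\min_ia_i$. So $\Oh(\log^{p-1}(\Gamma R))$ calls give an $a$-approximate Pareto curve for all such admissible~$a$. For the factor~$p\alpha$, it suffices to take $\Gamma=1$.

\section*{Appendix~2}

We prove the algorithmic part of Lemma~\ref{lem:balanced}. As before, the grid is $G=\{0,\dots,N\}^{p-1}\times\{0\}$ with $N=2^d$. Note that $u\in C_k(g)$ if and only if $u_k-u_j\leq g_k-g_j$ for all~$j$.

\medskip

\emph{Counting.} Consider a subset of~$G$ given by a Boolean combination of $\Oh(d)$ inequalities $u_i-u_j\leq b$ with integers~$b$. For each pair $i<j$, these inequalities split the possible values of $u_i-u_j$ into $\Oh(d)$ intervals of integers. Choosing one interval for each pair partitions~$G$ into polynomially many regions. Each region is the set of integer points of a rational polytope and lies entirely inside or outside the subset. In fixed dimension, the integer points of a rational polytope can be counted in polynomial time~\cite{Barvinok}. Hence, we can count the points of~$U$ and of its intersection with a sector or with a set $\{u:u_i-u_j\leq b\}$. In particular, we can test whether $U$ is empty.

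\medskip

\emph{Candidates.} Let $U\neq\emptyset$. For each pair $i<j$ and each $\nu\in\{1,\dots,2p^2\}$, use binary search to find the least integer~$b$ such that at least $\nu|U|/(2p^2)$ points of~$U$ satisfy $u_i-u_j\leq b$. For each pair, these thresholds split~$\mathbb{Z}$ into \emph{pieces}: the thresholds themselves, as singletons, and the maximal intervals without a threshold, which we call \emph{gaps}. Each gap contains the value $u_i-u_j$ for at most $|U|/(2p^2)$ points $u\in U$.

Call $g,g'\in G$ \emph{equivalent} if $g_i-g_j$ and $g'_i-g'_j$ lie in the same piece for all $i<j$. The number of equivalence classes is bounded by a function of~$p$. Each class is the set of integer solutions of a system of difference constraints, so a shortest path computation finds a representative.

\medskip

\emph{Some representative is balanced.} Let $g$ represent the class of the point~$g^*$ from Lemma~\ref{lem:balanced}. If $u\in C_k(g^*)\setminus C_k(g)$, then some $j\neq k$ satisfies
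\[
 g_k-g_j<u_k-u_j\leq g^*_k-g^*_j.
\]
For the pair $\{j,k\}$, the piece shared by $g$ and~$g^*$ thus contains two distinct integers. So it is a gap, and it also contains the corresponding difference of~$u$. Summing over~$j$ gives
\[
 |U\cap C_k(g)|\geq\frac{|U|}p-(p-1)\frac{|U|}{2p^2}\geq\frac{|U|}{2p}\qquad\text{for all }k.
\]
Testing all representatives by counting therefore finds a balanced point in polynomial time.

\end{document}
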